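# Cross-validation has a random rate of convergence in boundary-corrected density estimation with length-biased data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density that is positive at the origin calls for a boundary-corrected kernel estimator. We study bandwidth selection for such estimators when the data are length-biased, and find that the correction changes the theory at first order. The cross-validation bandwidth has order $n^{-1/2+T}$, where $T$ is a truncated Brownian exit time. For the local linear correction of the Epanechnikov kernel, it is too small by a power of $n$ with limiting probability above $1/3$, whatever the smooth density. Cross-validation is asymptotically optimal if and only if the boundary kernel vanishes at the origin, and one explicit extra term makes it optimal for every boundary kernel considered. We also obtain the limits of the ISE and MISE bandwidths, which in general are not equivalent.

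## 1. Introduction

When larger units are more likely to be observed, the sample describes a distorted version of the population. This happens with fibres caught by a cross-section, Cox (1969), and with disease durations recorded by screening, Zelen and Feinleib (1969). Suppose that the variable of interest $X$ has density $f$ on $[0,\infty)$ and mean $\mu$. The data are called length-biased if they are drawn from
$$f_Y(y)=yf(y)/\mu,\qquad y>0.$$

Cox (1969) removed the distortion by weighting each observation by its reciprocal, and Jones (1991) smoothed the resulting distribution to obtain a kernel density estimator. Its integrated variance carries the factor $\mu E[1/X]$, whose analogue for a general weight governs the minimax results of Efromovich (2004).

For direct data, Hall (1983) and Stone (1984) proved that least-squares cross-validation is asymptotically optimal. Marron and Härdle (1986) proved that the integrated squared error (ISE) is equivalent to its mean (MISE). For biased data and the uncorrected estimator, Wu (1997) established the optimality of cross-validation under regularity conditions; see also Guillamón et al. (1998). Borrajo et al. (2017) introduced a rule-of-thumb and bootstrap selectors, and compared them with cross-validation using the minimisers of the ISE and the MISE as benchmarks. These three papers are the closest to the present one.

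Borrajo et al. assume $E[1/X]<\infty$. This excludes every continuous density with $f(0)>0$, such as the exponential, or their Normal reference density restricted to the half-line. For these densities the kernel estimator is also biased at the origin. The usual remedy is a boundary correction, as in Schuster (1985), Müller (1991) or Jones (1993); Kakizawa (2024) uses asymmetric kernels for biased data. With direct data, all corrections that restore a bias of order $h^2$ lead to the same first-order bandwidth theory. We ask whether this remains true under length bias. We have not found the question in the literature.

The answer is negative. The smallest observation has order $n^{-1/2}$, and each doubling of scale between $n^{-1/2}$ and the bandwidth $h$ contributes the same variance to the estimated mass of $[0,h]$. The error in this mass therefore behaves like a Brownian motion indexed by $\log h$. The observations responsible are much smaller than $h$, so the estimator treats them as ties at the origin.

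Some of the ingredients are known. Exact ties can drive the cross-validation bandwidth to zero, see Silverman (1986, Section 3.4.3), although our data have no ties. The exit times that we meet were studied by Breiman (1967) and Shepp (1967). Brownian motion also appears in Maillard (2021), where it describes local fluctuations of cross-validation around the optimum. Here it determines the exponent of the rate.

Section 2 gives the expansions of the error criteria, and Section 3 treats plug-in rules, cross-validation and a corrected criterion. Section 4 works out three standard boundary kernels. Conclusions and an extension to another weight are in Sections 5 and 6. The proofs are in the appendices.

## 2. Theoretical developments

Let $Y_1,\dots,Y_n$ be an i.i.d. sample from $f_Y$, and put $p_i=Y_i^{-1}/\sum_jY_j^{-1}$. We consider the estimator of Jones (1991) with a boundary kernel $k$:
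$$\hat f_h(x)=\sum_{i=1}^np_i\,k_h(x,Y_i),\qquad k_h(x,y)=\frac1h\,k\Big(\frac xh,\frac yh\Big),\qquad x\ge0.$$
Its error criteria are $\mathrm{ISE}(h)=\int_0^\infty(\hat f_h-f)^2$ and $\mathrm{MISE}(h)=E[\mathrm{ISE}(h)]$, with minimisers $h_{\rm ISE}$ and $h_{\rm MISE}$. All minimisations are over the whole range $h>0$. The proofs show that minimisers exist with probability tending to one, and any measurable choice may be used.

Write $R(g)=\int g^2$ and $\mu_2(K)=\int u^2K(u)du$. Our hypotheses are:

- **(A.1)** $f$ has finite mean and two continuous derivatives on $[0,\infty)$, $f$ and $f''$ are bounded, $R(f'')<\infty$, and $f(0)>0$.
- **(A.2)** $K$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere.
- **(A.3)** $k$ is Lipschitz on $[0,\infty)^2$, $k(u,v)=0$ if $|u-v|\ge1$, $k(u,v)=K(u-v)$ if $u\ge1$, and $k(0,0)\ge0$.
- **(A.4)** For all $u\ge0$, $\int_0^\infty k(u,v)dv=1$ and $f'(0)\int_0^\infty(v-u)k(u,v)dv=0$.

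Condition (A.4) makes the bias of order $h^2$ up to the origin. The correction enters the results through two numbers,
$$k_0=k(0,0),\qquad R_0=\int_0^1k(u,0)^2du.$$
We also set
$$\theta=\mu f(0),\qquad \beta=\mu_2^2(K)R(f'')>0,\qquad \lambda_n=\Big(\frac{\theta\log n}{\beta n}\Big)^{1/5},\qquad s_h=\Big(\frac12+\frac{\log h}{\log n}\Big)_+ .$$
Thus $h=n^{-1/2+s_h}$ when $h\ge n^{-1/2}$, and $s_h\to3/10$ for bandwidths of order $\lambda_n$.

**Theorem 2.1.** *Under (A.1) to (A.4) there are continuous processes $W_n$ on $[0,1/2]$, not depending on $k$, which converge in law in the uniform norm to a standard Brownian motion $W$ and satisfy*
$$\mathrm{ISE}(h)=\frac\beta4h^4+\frac{\theta\log n}{nh}\,I_n(s_h)+o_P\Big(h^4+\frac{\log n}{nh}\Big)\tag{1}$$
*uniformly in $0<h\le1/\log n$, where*
$$I_n(s)=R(K)\big(\tfrac12-s\big)+R_0W_n(s)^2 .$$

Let $I(s)$ be the same expression with $W$ in place of $W_n$, and let $I_*=I(3/10)$. The law of $I_*$ is that of $\frac15R(K)+\frac3{10}R_0\chi_1^2$. All limits in law below hold jointly.

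**Corollary 2.2.** *Under (A.1) to (A.4),*
$$\frac{h_{\rm ISE}}{\lambda_n}\xrightarrow{d}I_*^{1/5},\qquad \frac{\mathrm{ISE}(h_{\rm ISE})}{\beta\lambda_n^4}\xrightarrow{d}\frac54I_*^{4/5}.$$

The corresponding result for the MISE is not obtained by replacing $I_*$ with its mean.

**Theorem 2.3.** *Under (A.1) to (A.4), with $M=\frac15R(K)+\frac45R_0$,*
$$\frac{h_{\rm MISE}}{\lambda_n}\to M^{1/5},\qquad \frac{\mathrm{MISE}(h_{\rm MISE})}{\beta\lambda_n^4}\to\frac54M^{4/5}.$$

The excess $M-E[I_*]=R_0/2$ comes from observations between the orders $n^{-1}$ and $n^{-1/2}$, which most samples do not contain. The two benchmarks are asymptotically equivalent if and only if $R_0=0$.

## 3. Bandwidth selection

We measure a selector $\hat h$ by its relative loss
$$\mathrm{RL}(\hat h)=\mathrm{ISE}(\hat h)/\mathrm{ISE}(h_{\rm ISE}),$$
and call it *asymptotically optimal* if $\mathrm{RL}(\hat h)\to1$ in probability. The limits involve the function $\Lambda(t)=(t^{4/5}+4t^{-1/5})/5$, which exceeds $1$ except at $t=1$.

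### 3.1 Rule-of-thumb and plug-in selectors

The closed-form selectors of Borrajo et al. (2017) have the form
$$\hat h_{\rm PI}=\Big(\frac{R(K)\hat\mu\hat c}{n\mu_2^2(K)\hat R}\Big)^{1/5},\qquad \hat\mu\hat c=n\sum_ip_i^2,$$
where $\hat R$ stands in for $R(f'')$.

**Corollary 3.1.** *Assume (A.1) to (A.4). If $\hat R\to R_\infty\in(0,\infty)$ in probability, then*
$$\mathrm{RL}(\hat h_{\rm PI})\xrightarrow{d}\Lambda\Big(\frac{R(K)R(f'')}{2R_\infty I_*}\Big).$$
*In particular, $\hat h_{\rm PI}$ is not asymptotically optimal when $\hat R$ is consistent. If $R_0>0$, no non-random sequence of bandwidths, including $h_{\rm MISE}$, is asymptotically optimal.*

### 3.2 Cross-validation

The criterion used by Borrajo et al. (2017), following Guillamón et al. (1998), is
$$\mathrm{CV}(h)=\int\hat f_h^2-2\sum_ip_i\hat f_{h,-i}(Y_i),\qquad \hat f_{h,-i}(x)=\sum_{j\ne i}\frac{p_j}{1-p_i}k_h(x,Y_j).$$
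Let $\hat h_{\rm CV}$ be its minimiser. Define
$$J(s)=R(K)\big(\tfrac12-s\big)+2k_0s-(2k_0-R_0)W(s)^2,\qquad J_*=J(3/10),$$
$$\tau=\inf\{s\in[0,3/10]:J(s)\le0\},\qquad T=\min(\tau,3/10),$$
with $\inf\emptyset=\infty$. When $2k_0>R_0$, $\tau$ is the first time that $|W|$ reaches a square-root boundary. Its law does not depend on $f$. The next theorem is our main result.

**Theorem 3.2.** *Assume (A.1) to (A.4).*

*(a) The exponents of the selected bandwidth and of its error satisfy*
$$\Big(\frac{\log\hat h_{\rm CV}}{\log n},\ \frac{\log\mathrm{ISE}(\hat h_{\rm CV})}{\log n}\Big)\xrightarrow{d}\Big(-\frac12+T,\ -\frac12-T\Big).$$
*If $2k_0>R_0$, the support of $T$ is the whole interval $[0,3/10]$. Otherwise $T=3/10$.*

*(b) The relative loss $\mathrm{RL}(\hat h_{\rm CV})$ converges in law, on $[1,\infty]$, to the variable that equals $\Lambda(J_*/I_*)$ on $\{\tau=\infty\}$ and $+\infty$ on $\{\tau<\infty\}$.*

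*(c) Cross-validation is asymptotically optimal if and only if $k_0=0$. If $k_0>0$, the limit in (b) exceeds $1$ almost surely.*

So, for one fixed smooth density, the error can have any order between $n^{-1/2}$ and $n^{-4/5}$, depending on the sample. We call $P(\tau<\infty)$ the *probability of collapse*.

### 3.3 Corrected cross-validation

Although $h_{\rm ISE}$ remains random in the limit, it can be estimated consistently. Let
$$\psi(v)=(1-v)_+(1-8v+10v^2),$$
which satisfies $\psi(0)=1$ and $\int_0^1\psi(v)dv=\int_0^1v\psi(v)dv=0$. The vanishing moments remove the contribution of $f$ from $\sum_ip_i\psi(Y_i/h)$, so this statistic estimates the error in the mass near the origin. Define
$$\mathrm{CCV}(h)=\mathrm{CV}(h)+\frac{2k_0}{h}\sum_{i\ne j}p_ip_j\,\psi\Big(\frac{Y_i}h\Big)\psi\Big(\frac{Y_j}h\Big),$$
and let $\hat h_{\rm CCV}$ be its minimiser. The extra term takes $O(n)$ operations and needs no pilot bandwidth.

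**Theorem 3.3.** *Under (A.1) to (A.4), $\hat h_{\rm CCV}/h_{\rm ISE}\to1$ and $\mathrm{RL}(\hat h_{\rm CCV})\to1$ in probability.*

## 4. Study of three boundary corrections

Let $K$ be the Epanechnikov kernel, so that $K(0)=3/4$ and $R(K)=3/5$.

**Reflection**, Schuster (1985). Here $k(u,v)=K(u-v)+K(u+v)$, and (A.4) holds when $f'(0)=0$. We have $k_0=3/2$ and $R_0=6/5$.

**Local linear correction**, Jones (1993). With $a_j=\int_{-1}^{\min(u,1)}z^jK(z)dz$,
$$k(u,v)=\frac{a_2-a_1\cdot(u-v)}{a_0a_2-a_1^2}K(u-v),$$
and (A.4) holds for every $f$. Integration gives, for $u\le1$,
$$k(u,0)=\frac{12(1-u)}{(1+u)^2}\cdot\frac{8-9u+3u^2}{19-18u+3u^2},$$
so $k_0=96/19$. The second fraction lies in $[0.39,0.5]$, and it is at most $8/19$ for $u\le9/11$. The integral of $(1-u)^2(1+u)^{-4}$ is $1/6$ over $[0,1]$ and $1/6000$ over $[9/11,1]$. Hence $3.6<R_0<4.3$.

**Smooth boundary kernel**, Müller (1991). For $u\le1$,
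$$k(u,v)=\frac{6v(1+u-v)_+}{(1+u)^3}\Big\{1+5\Big(\frac{1-u}{1+u}\Big)^2+\frac{10(1-u)(u-v)}{(1+u)^2}\Big\}.$$
Again (A.4) holds for every $f$, and now $k_0=R_0=0$.

In the first two cases $2k_0$ exceeds both $R_0$ and $R(K)$, so the boundary for $|W|$ increases with $s$. Replace it by its value at $s=3/10$. Brownian scaling and the reflection principle then give
$$P(\tau<\infty)\ge P\Big(\sup_{[0,1]}|W|\ge z\Big)\ge4\{\Phi(3z)-\Phi(z)\},\qquad z^2=\frac{2k_0+2R(K)/3}{2k_0-R_0},$$
where $\Phi$ is the Normal distribution function. In both cases $z<1.38$, and the bound exceeds $1/3$.

| Correction | $k_0$ | $R_0$ | Probability of collapse | Minimal MISE relative to the smooth kernel |
|---|---|---|---|---|
| Reflection | $3/2$ | $6/5$ | $>1/3$ | $9^{4/5}\approx5.8$ |
| Local linear | $96/19$ | in $(3.6,4.3)$ | $>1/3$ | $>13$ |
| Smooth | $0$ | $0$ | $0$ | $1$ |

*Table 1. Limiting values. The last column is $(1+4R_0/R(K))^{4/5}$, by Theorem 2.3.*

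These are limits, and we report no simulations. The leading terms exceed the neglected ones only by powers of $\log n$, so the approach may be slow, especially when $f(0)$ is small.

## 5. Conclusions

Under length bias with $f(0)>0$, the boundary kernel affects bandwidth selection at first order. Cross-validation collapses with positive probability exactly when $2k_0>R_0$, and it is asymptotically optimal exactly when $k_0=0$. The ISE and MISE bandwidths agree exactly when $R_0=0$.

There are two remedies. One can keep the local linear estimator and minimise CCV. Alternatively, one can use Müller's kernel with ordinary cross-validation. By Corollary 2.2, this second choice also has the smallest limiting ISE among all corrections of the same $K$ that satisfy our hypotheses.

## 6. Further extensions

For a general weight $\omega$, put $\mu_\omega=\int\omega f$ and take $p_i$ proportional to $1/\omega(Y_i)$. The Brownian limit is caused by $\mu_\omega f(y)/\omega(y)$ behaving like $\theta/y$ at the origin. This also occurs for area-biased data, $\omega(y)=y^2$, when $E[X^2]<\infty$ and $f(0)=0<f'(0)$. In that case $\theta=\mu_\omega f'(0)$.

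The truncation level $a=n^{-1/4}(\log n)^{-1/8}$ then satisfies (2) below, and Appendices A, B and D apply with $1/4$ in place of $1/2$ in $s_h$, $I$ and $J$, and $1/20$ in place of $3/10$. The exponents in Theorem 3.2(a) become $-1/4+T$ and $-3/4-T$, and CCV remains asymptotically optimal. We have not treated corrections that leave a boundary bias of order $h$.

## Appendix A. Proof of Theorem 2.1

Write $\ell=\log n$, $\delta=1/\ell$ and $\rho(h)=h^4+\ell/(nh)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $h$. For a finite signed measure $m$, let $m(g)=\int g\,dm$ and $\|m\|=\sup_x|m([0,x])|$. Integration by parts bounds $|m(g)|$ by $\|m\|$ times the sum of $|g(\infty)|$ and the total variation of $g$. We use this bound repeatedly.

Let $F$ be the law of $X$, let $\epsilon_y$ be the unit mass at $y$, and put $D=\sum_ip_i\epsilon_{Y_i}-F$. Put also
$$w_i=\mu/Y_i,\qquad S=n^{-1}\sum_iw_i,\qquad\gamma(y)=\mu f(y)/y.$$
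Then $p_i=w_i/(nS)$, $E[w_ig(Y_i)]=F(g)$ and $E[w_i^2g(Y_i)]=\int g\gamma$.

### Truncation

Let $a=n^{-1/2}\ell^{-1/4}$ and $\bar w_i=w_i1\{Y_i>a\}$. Since $f$ is bounded,
$$P(\min_iY_i\le a)=O(\ell^{-1/2}),\qquad \bar w_i^2/n\le C\sqrt\ell,\qquad \sqrt n\,F([0,a])=O(\ell^{-1/4}).\tag{2}$$
For statements in probability we may therefore identify $w_i$ with $\bar w_i$. Moments of truncated quantities are always taken unconditionally.

Let $F_a$ be the restriction of $F$ to $(a,\infty)$, and define
$$\xi_i=\bar w_i\epsilon_{Y_i}-F_a,\qquad \nu=\frac1{\sqrt n}\sum_i\xi_i,\qquad \hat\Gamma=\frac1n\sum_i\bar w_i^2\epsilon_{Y_i},\qquad \Gamma(dy)=\gamma(y)1\{y>a\}dy.$$
The $\xi_i$ are centred and $E[\hat\Gamma]=\Gamma$. We have $\gamma(y)\le C/y$ everywhere, $\gamma(y)=\theta/y+O(1)$ on $(0,1]$, and $\int_1^\infty\gamma<\infty$. Hence, uniformly in $h\le1$,
$$\Gamma([0,h])=\theta\ell s_h+O(\log\ell),\qquad \Gamma([0,\infty))=\theta\ell/2+O(\log\ell).\tag{3}$$

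Symmetrisation, followed by Doob's inequality for the random signs taken in the order of the $Y_i$, gives
$$E\sup_x\Big(\sum_i\big[g(Y_i)1\{Y_i\le x\}-E\,g(Y_i)1\{Y_i\le x\}\big]\Big)^2\le Cn\,E[g(Y_1)^2].$$
With (2) and (3), this yields
$$\|\nu\|=O_P(\sqrt\ell),\qquad \big\|\nu|_{[0,n^{-1/2}]}\big\|+\big\|\nu|_{[\delta,\infty)}\big\|=O_P(\sqrt{\log\ell}),\qquad \|\hat\Gamma-\Gamma\|=O_P(\ell^{3/4}).\tag{4}$$
Moreover,
$$\sqrt n\,D=S^{-1}(\nu-e),\qquad e=\sqrt n(F-F_a)+\sqrt n(S-1)F.\tag{5}$$
The first part of $e$ has mass $O(\ell^{-1/4})$, and $\sqrt n(S-1)=O_P(\sqrt\ell)$. In particular $S\to1$ in probability and $\|D\|=O_P(\sqrt{\ell/n})$.

Now let $g$ be Lipschitz and constant on $[2,\infty)$. Both $\int_0^h|g(y/h)-g(0)|\gamma(y)dy$ and $\Gamma([h,2h])$ are bounded. So (3) and (4) give, uniformly in $h\le1$,
$$\hat\Gamma\big(g(\cdot/h)\big)=\theta\ell\big\{g(0)s_h+g(2)(\tfrac12-s_h)\big\}+o_P(\ell).\tag{6}$$
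The same expansion holds for $n\sum_ip_i^2g(Y_i/h)$, which differs by the factor $S^{-2}$.

### The Brownian limit

Let $\varphi(u)=(1-u)_+$ and $Z(h)=\nu(\varphi(\cdot/h))$, and define
$$W_n(s)=Z(n^{s-1/2})/\sqrt{\theta\ell}.$$
This is the empirical process indexed by the functions
$$g_{n,s}(y)=(\theta\ell)^{-1/2}(\mu/y)1\{y>a\}\,\varphi(yn^{1/2-s}).$$
By Theorem 19.28 of van der Vaart (1998), such a process converges in the uniform norm to a Gaussian process if the following four conditions hold.

1. *The covariances converge.* For $h\le h'$, the product $\varphi(y/h)\varphi(y/h')$ differs from $1\{y\le h\}$ by at most $2(y/h)1\{y\le h\}$. By (3), $E[g_{n,s}g_{n,t}]\to\min(s,t)$ uniformly. Also $0\le E[g_{n,s}]\le(\theta\ell)^{-1/2}$.
2. *$E[(g_{n,s}-g_{n,t})^2]\to0$ uniformly over $|s-t|\le\eta_n$, whenever $\eta_n\to0$.* This follows from the uniformity just noted.
3. *The envelope has bounded second moment and satisfies Lindeberg's condition.* The envelope is $g_{n,1/2}$, and it is bounded by $C\sqrt n\,\ell^{-1/4}=o(\sqrt n)$.
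4. *The $L_2$ bracketing integrals over $[0,\eta_n]$ tend to zero.* The functions are nonnegative, continuous in $s$ and increasing in $s$. So $E[(g_{n,t}-g_{n,s})^2]\le E[g_{n,t}^2]-E[g_{n,s}^2]$ for $s<t$, and $1+C\eta^{-2}$ brackets of size $\eta$ suffice.

Thus $W_n$ converges in law to Brownian motion. Using (4) for $h\le n^{-1/2}$, we obtain, uniformly in $h\le1$,
$$Z(h)=\sqrt{\theta\ell}\,\{W_n(s_h)+o_P(1)\}.\tag{7}$$

### Quadratic forms

**Lemma A.1.** *Let $q$ be Lipschitz on $[0,\infty)^2$, zero when $|u-v|\ge2$, and a function of $u-v$ alone when $\min(u,v)\ge2$. Put $q^h(x,y)=q(x/h,y/h)$. Then, uniformly in $h\le\delta$,*
$$n\iint_{x\ne y}q^h\,dD\,dD=q(0,0)\,\theta\ell\,\{W_n(s_h)^2-s_h\}+o_P(\ell).$$

*Proof. Step 1: removing the normalisation.* The measure $e$ in (5) has no atoms. Since $q$ and $f$ are bounded,
$$\iint|q^h|\,d|e|\,d|e|=O_P(\sqrt\ell)\,O_P(\ell^{-1/4}+\delta\sqrt\ell)=o_P(\ell).$$
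The function $q^h(x,\cdot)$ has variation at most $C$ and support in $[x-2h,x+2h]$. By (4), $\nu(q^h(x,\cdot))$ is $O_P(\sqrt\ell)$ uniformly in $x$, and $O_P(\sqrt{\log\ell})$ uniformly in $x\ge3\delta$. Its integral against $e$ is therefore $O_P(\sqrt{\ell\log\ell})$. The same holds with the arguments exchanged. As $S\to1$, it suffices to prove the expansion with $\nu$ in place of $\sqrt nD$.

*Step 2: the main term.* Write $q(u,v)=q(0,0)\varphi(u)\varphi(v)+r(u,v)$. By (6) and (7),
$$\iint_{x\ne y}\varphi(x/h)\varphi(y/h)\,d\nu\,d\nu=Z(h)^2-\hat\Gamma\big(\varphi^2(\cdot/h)\big)=\theta\ell\{W_n(s_h)^2-s_h\}+o_P(\ell).$$
The observations are almost surely distinct, so
$$\iint_{x\ne y}r^h\,d\nu\,d\nu=U(r^h)+O_P(1),\qquad U(g):=\frac1n\sum_{i\ne j}\iint g\,d\xi_i\,d\xi_j .$$
Indeed, the terms with $i=j$ are bounded in total by $Cn^{-1}\sum_i(2\bar w_i+1)$. It remains to show that $\sup_{h\le1}|U(r^h)|=o_P(\ell)$.

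*Step 3: a fourth moment.* The function $r$ satisfies the hypotheses on $q$, and $r(0,0)=0$. Hence $r^h(x,y)$ is Lipschitz in $\log h$, and
$$|r^h|+|h\partial_hr^h|\le Cm_h,\qquad m_h(x,y)=\min\Big(1,\frac{x+y}h\Big)1\{|x-y|\le2h\}.$$
For the derivative, use the Lipschitz property when $\min(x,y)<2h$, and translation invariance otherwise.

Let $Q=\iint m_h^2\,d\Gamma\,d\Gamma$. For $a<x\le y\le x+2h$ we have $m_h(x,y)^2\gamma(y)\le C\min(1/h,1/a)$. By symmetry and (3),
$$Q\le C\ell\min(1,h/a).$$

Suppose that $|g|\le m_h$. The decoupling inequality, de la Peña and Giné (1999, Theorem 3.1.1), bounds the fourth moment of any sum $\sum_{i\ne j}H(Y_i,Y_j)$ by a universal constant times that of $\sum_{i\ne j}H(Y_i,Y_j')$. Here primes refer to an independent copy of the sample. Apply it to $U(g)$, symmetrise in each sample in turn, and use Khinchin's inequality twice. This gives
$$E[U(g)^4]\le C\,E\Big[\Big(n^{-2}\sum_{i,j}\bar w_i^2\,\bar w_j'^{\,2}\,m_h(Y_i,Y_j')^2\Big)^2\Big].$$
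Expand the square according to whether neither, one or both indices are repeated. Since $\bar w_i^2/n\le C\sqrt\ell$ and $m_h\le1$,
$$E[U(g)^4]\le C\big\{Q^2+\sqrt\ell\,\Gamma([0,\infty))\,Q+\ell Q\big\}\le C\ell^{5/2}\min(1,h/a).$$

*Step 4: uniformity.* An absolutely continuous function $V$ on a unit interval satisfies $\sup V^4\le8\int(V^4+V'^4)$. Apply this in the variable $\log h$ and sum over unit intervals:
$$E\sup_{h\le1}U(r^h)^4\le8\int_0^1E\big[U(r^h)^4+U(h\partial_hr^h)^4\big]\frac{dh}h\le C\ell^{7/2}.$$
The supremum of $|U(r^h)|$ is thus $O_P(\ell^{7/8})$. ∎

### Bias and linear terms

Let $f_h(x)=F(k_h(x,\cdot))$, $b_h=f_h-f$ and $B(h)=\int b_h^2$. Let also $\tilde b_h(y)=\int k_h(x,y)b_h(x)dx$. The function $\chi(u)=\int(v-u)k(u,v)dv$ is Lipschitz and vanishes for $u\ge1$. By (A.4),
$$b_h(x)=\int k_h(x,y)\{f(y)-f(x)-f'(x)(y-x)\}dy+\{f'(x)-f'(0)\}\,h\chi(x/h).$$
By (A.3), $|k_h|+|h\partial_hk_h|\le Ch^{-1}1\{|x-y|\le h\}$. So both $g_h=b_h$ and $g_h=\tilde b_h$ satisfy
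$$|g_h|+|h\partial_hg_h|\le Ch^2.$$

The interval $[0,h]$ therefore contributes $O(h^5)$ to $B(h)$. For $x\ge h$,
$$b_h(x)=h^2\int z^2K(z)\int_0^1(1-t)f''(x-thz)\,dt\,dz.$$
Continuity of translations in $L_2$ gives $B(h)\sim\beta h^4/4$ as $h\to0$.

Next, $E|\nu(\partial_tg_t)|\le Ct\sqrt\ell$ by (3). Hence
$$E\sup_{h\le\delta}h^{-3/2}|\nu(g_h)|\le\int_0^\delta t^{-3/2}E|\nu(\partial_tg_t)|\,dt\le C\sqrt{\ell\delta}=C.$$
Also $|e(g_h)|\le h^2O_P(\sqrt\ell)$ and $\rho(h)\ge2h^{3/2}\sqrt{\ell/n}$. By (5), uniformly in $h\le\delta$,
$$|D(b_h)|+|D(\tilde b_h)|=O_P(h^{3/2}n^{-1/2})=o_P(\rho(h)).\tag{8}$$

### Conclusion

Put $\tilde k(v,v')=\int k(u,v)k(u,v')du$. Since $\hat f_h(x)-f_h(x)=D(k_h(x,\cdot))$,
$$\mathrm{ISE}(h)=B(h)+2D(\tilde b_h)+\frac1h\iint_{x\ne y}\tilde k^h\,dD\,dD+\frac1h\sum_ip_i^2\,\tilde k^h(Y_i,Y_i).$$
The function $\tilde k$ satisfies the hypotheses of Lemma A.1, with $\tilde k(0,0)=R_0$ and $\tilde k(v,v)=R(K)$ for $v\ge2$. By that lemma and (6), the last two terms add up to
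$$\frac{\theta\ell}{nh}\Big\{R_0\big(W_n(s_h)^2-s_h\big)+R_0s_h+R(K)\big(\tfrac12-s_h\big)+o_P(1)\Big\}.$$
Together with (8), this proves (1). ∎

## Appendix B. Proof of Corollaries 2.2 and 3.1

### Large bandwidths

For every $h>0$,
$$\int_h^\infty(x-h)b_h(x)dx=\int f(y)\Big\{\int(y-h+hz)_+K(z)dz-(y-h)_+\Big\}dy.$$
By Jensen's inequality the term in braces is nonnegative, and it is positive for $0<y<2h$. As $f>0$ immediately to the right of the origin, $B(h)>0$. Furthermore, $B$ is continuous, and it tends to $R(f)$ at infinity because $R(f_h)\le C/h$. Hence $B(h)\ge c\min(h,1)^4$.

We have $\sup|\hat f_h-f_h|\le C\|D\|/h$, and $\hat f_h$ and $f_h$ are bounded in $L_1$. Therefore $|\mathrm{ISE}(h)-B(h)|\le C\|D\|/h$. With probability tending to one,
$$\inf_{h\ge\delta}\mathrm{ISE}(h)\ge c\ell^{-4}.\tag{9}$$

### Location of minimisers

**Lemma B.1.** *Let $H_n\to H$ uniformly on $[0,1/2]$, where $H$ is continuous and $H(0)>0$. Let $G_n$ be non-random continuous functions on $(0,\infty)$ such that $\inf_{h\ge\delta}G_n(h)\ge c\ell^{-4}$ for large $n$ and, uniformly in $h\le\delta$,*
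$$G_n(h)=\frac\beta4h^4+\frac{\theta\ell}{nh}H_n(s_h)+o(\rho(h)).$$
*In each of the following cases $G_n$ has a minimiser $h_n$ for large $n$.*

*(i) If $H>0$ on $[0,3/10]$, then $G_n\ge c\rho$ on $(0,\delta]$ for large $n$, and $h_n/\lambda_n\to H(3/10)^{1/5}$.*

*(ii) If the first zero $\sigma$ of $H$ is less than $3/10$, and $H$ takes negative values arbitrarily close to $\sigma$, then $\log h_n/\ell\to\sigma-1/2$.*

*Proof.* Uniformly for $u$ in compact subsets of $(0,\infty)$,
$$\frac{G_n(u\lambda_n)}{\beta\lambda_n^4}\to\frac{u^4}4+\frac{H(3/10)}u.\tag{10}$$

(i) Choose $\eta>0$ such that $H>0$ on $[0,3/10+\eta]$. The bound $G_n\ge c\rho$ is clear when $s_h$ lies in this interval. For larger $s_h$ it holds because $nh^5/\ell\ge n^{5\eta}/\ell\to\infty$. Comparison with $G_n(\lambda_n)$ now confines the minimisation to $[\lambda_n/C,C\lambda_n]$. The limit in (10) has the unique minimiser $H(3/10)^{1/5}$.

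(ii) Fix a small $\eta>0$, and choose $s'\in(\sigma,\sigma+\eta)$ with $s'<3/10$ and $H(s')<0$. For large $n$,
$$G_n(n^{s'-1/2})\le-c\ell n^{-1/2-s'}.$$
On the other hand, $G_n(h)>0$ if $s_h\le\sigma-\eta$, and $G_n(h)\ge-C\ell n^{-1/2-\sigma-\eta}$ if $s_h\ge\sigma+\eta$. So the minimum is attained, and only where $|s_h-\sigma|<\eta$. ∎

To apply the lemma, note that $W_n$, the supremum of the remainder in (1) divided by $\rho$, and the indicator that (9) fails converge jointly in law to $(W,0,0)$. By Skorokhod's representation theorem, the samples of different sizes can be placed on one probability space where this convergence is almost sure. We argue path by path on that space, and treat finitely many further remainders in the same way when needed.

Since $I>0$ on $[0,3/10]$, part (i) and (10) give Corollary 2.2. They also show that, for any positive random variable $V$,
$$\hat h/\lambda_n\to V^{1/5}\quad\text{implies}\quad \mathrm{RL}(\hat h)\to\Lambda(V/I_*).\tag{11}$$
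By (6) with $g=1$, $\hat\mu\hat c/(\theta\ell)\to1/2$. So (11) applies to $\hat h_{\rm PI}$ with $V=R(K)R(f'')/(2R_\infty)$. When $R_\infty=R(f'')$ the limit exceeds $1$, because $I_*\ne R(K)/2$ almost surely.

Finally, suppose that a non-random sequence $h_n$ is asymptotically optimal. The bound $\mathrm{ISE}\ge c\rho$ and (9) force $h_n/\lambda_n$ to stay in a compact subset of $(0,\infty)$. Along a convergent subsequence, (11) shows that $I_*$ is constant, that is, $R_0=0$. ∎

## Appendix C. Proof of Theorem 2.3

We have $I_n(s)\ge R(K)(1/2-s)$. The argument of Lemma B.1(i) therefore gives a non-random $c$ such that $\mathrm{ISE}\ge c\rho$ on $(0,\delta]$ with probability tending to one. This bound and (9) pass to the MISE, which is continuous in $h$. It is thus enough to prove that
$$\frac{\mathrm{MISE}(h)}{\beta\lambda_n^4}\to\frac{u^4}4+\frac Mu\qquad\text{whenever }h/\lambda_n\to u\in(0,\infty).\tag{12}$$

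We now truncate at the lower level $a'=\ell^{1/4}/n$. The event $\{\min_iY_i\le a'\}$ has probability $O(\sqrt\ell/n)$, and $\mathrm{ISE}(h)\le C/h$ always. This event therefore contributes $o(\lambda_n^4)$ to the MISE. Let $E'$ and $P'$ refer to conditioning on its complement. Under $P'$ the observations are still i.i.d. Put $\pi_n=P(Y_1>a')$, which tends to $1$.

Consider
$$N=S(\hat f_h-f)=\frac1n\sum_iw_i\{k_h(\cdot,Y_i)-f\}.$$
Then
$$E'[R(N)]=\Big(1-\frac1n\Big)R(E'N)+\frac1{n\pi_n}\int_{a'}^\infty R\big(k_h(\cdot,y)-f\big)\gamma(y)dy.$$
The function $\pi_nE'N$ differs from $b_h$ by $O(a'h^{-1/2})$ in $L_2$, so the first term is asymptotic to $\beta h^4/4$. In the second term, $R(k_h(\cdot,y)-f)=h^{-1}\tilde k^h(y,y)+O(1)$. As in (6),
$$\int_{a'}^\infty\tilde k^h(y,y)\gamma(y)dy=\theta R_0\log\frac h{a'}+\theta R(K)\log\frac1h+O(1)\sim\theta\ell M.$$
Hence (12) holds with $E'[R(N)]$ in place of the MISE.

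It remains to remove the factor $S$. Under $P'$, $S$ is a sum of independent variables in $[0,d]$, where $d=\mu\ell^{-1/4}$. Its mean tends to $1$ and its variance is at most $C\ell/n$. For fixed $\eta>0$, Bennett's inequality gives
$$P'(|S-E'S|>\eta)\le2\exp\Big\{-\frac\eta{2d}\log\Big(1+\frac{\eta dn}{C\ell}\Big)\Big\}=O(n^{-10}).$$
On this event $R(N)$ and the ISE are at most $Cn^2/h$, so it contributes negligibly to both expectations. On its complement, $\mathrm{ISE}(h)=R(N)/S^2$ with $|S-1|\le2\eta$ for large $n$. Letting $\eta\to0$ proves (12). ∎

## Appendix D. Proof of Theorems 3.2 and 3.3

### Expansion of the criterion

Use $p_i/(1-p_i)=p_i+p_i^2/(1-p_i)$ and
$$\sum_{i\ne j}p_ip_jk_h(Y_i,Y_j)=\iint_{x\ne y}k_h\,dD\,dD+F(\hat f_h)+D(f_h).$$
With $C_n=-R(f)-2D(f)$, which does not depend on $h$, we obtain the exact identity
$$\mathrm{CV}(h)-C_n=\mathrm{ISE}(h)-2D(b_h)-2\iint_{x\ne y}k_h\,dD\,dD-2\Pi(h),\tag{13}$$
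where
$$\Pi(h)=\sum_{i\ne j}\frac{p_i^2p_j}{1-p_i}k_h(Y_i,Y_j).$$

By (2), $\max_ip_i\to0$ in probability. So, with probability tending to one,
$$\sup_{h\le\delta}h|\Pi(h)|\le Cn^{-3}\sum_{i\ne j}\bar w_i^2\bar w_j1\{|Y_i-Y_j|\le\delta\}.$$
The right side has expectation at most $C\ell\delta/n=C/n$. Hence $\Pi(h)=o_P(\rho(h))$. Apply (1), (8) and Lemma A.1 with $q=k$ to the other terms of (13). Uniformly in $h\le\delta$,
$$\mathrm{CV}(h)-C_n=\frac\beta4h^4+\frac{\theta\ell}{nh}J_n(s_h)+o_P(\rho(h)),\tag{14}$$
where $J_n(s)=I_n(s)-2k_0\{W_n(s)^2-s\}$. The process $J_n$ converges to $J$.

For $h\ge\delta$, each of $D(f_h)$, $\iint_{x\ne y}k_h\,dD\,dD$ and $\Pi(h)$ is bounded in absolute value by $C\ell(\|D\|+\sum_ip_i^2)=o_P(\ell^{-4})$. Also $D(f)=O_P(\sqrt{\ell/n})$ by (3) and (5). So (9) holds for $\mathrm{CV}-C_n$ as well.

### The cross-validation bandwidth

We work on the Skorokhod space of Appendix B. Note that $J(0)>0$. Also $J_*\ne0$ almost surely, so $P(\tau=3/10)=0$.

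On $\{\tau=\infty\}$, Lemma B.1(i) gives $\hat h_{\rm CV}/\lambda_n\to J_*^{1/5}$. The limits in (a) and (b) then follow from (10) and (11).

If $2k_0\le R_0$, then $J\ge R(K)/5$ on $[0,3/10]$, and $\tau=\infty$ always. Suppose that $2k_0>R_0$. Then $\tau$ is the first time that $|W|$ reaches the positive Lipschitz curve
$$s\mapsto\Big(\frac{R(K)(1/2-s)+2k_0s}{2k_0-R_0}\Big)^{1/2},\qquad 0\le s\le3/10.$$
By the strong Markov property and the law of the iterated logarithm, on $\{\tau<3/10\}$ the path almost surely exceeds this curve at times arbitrarily close to $\tau$. Lemma B.1(ii) gives $\log\hat h_{\rm CV}/\ell\to\tau-1/2$. Since $I(\tau)>0$, expansion (1) yields
$$\mathrm{ISE}(\hat h_{\rm CV})\sim\frac{\theta\ell\,I(\tau)}{n\hat h_{\rm CV}}=n^{-1/2-\tau+o(1)},$$
and so $\mathrm{RL}(\hat h_{\rm CV})\to\infty$.

Wiener measure gives positive mass to every uniform neighbourhood of a continuous path starting at zero. Hence $\tau$ falls in any open subinterval of $(0,3/10)$ with positive probability. This completes (a) and (b).

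For (c), if $k_0=0$ then $J=I$ and $\tau=\infty$, so the limit in (b) is $1$. If $k_0>0$, then $J_*-I_*=2k_0\{3/10-W(3/10)^2\}$ is nonzero almost surely, so the limit exceeds $1$. This proves Theorem 3.2. ∎

### The corrected bandwidth

Put $\psi^h=\psi(\cdot/h)$. The vanishing moments of $\psi$ give $F(\psi^h)=O(h^3)$, and $|D(\psi^h)|\le C\|D\|$. Now
$$\sum_{i\ne j}p_ip_j\psi^h(Y_i)\psi^h(Y_j)=\iint_{x\ne y}\psi^h(x)\psi^h(y)\,dD\,dD+2F(\psi^h)D(\psi^h)+F(\psi^h)^2.$$
After division by $h$, the last two terms are $O_P(h^2\sqrt{\ell/n}+h^5)=o_P(\rho(h))$, uniformly in $h\le\delta$. Lemma A.1 with $q(u,v)=\psi(u)\psi(v)$ then gives
$$\mathrm{CCV}(h)-\mathrm{CV}(h)=\frac{2k_0\theta\ell}{nh}\{W_n(s_h)^2-s_h\}+o_P(\rho(h)).$$
By (14), $\mathrm{CCV}-C_n$ has the same expansion (1) as the ISE.

The double sum in CCV is a square minus its diagonal, and $k_0\ge0$. So $\mathrm{CCV}(h)\ge\mathrm{CV}(h)-C\ell\sum_ip_i^2$ for $h\ge\delta$, and (9) holds for $\mathrm{CCV}-C_n$. Lemma B.1(i) shows that $\hat h_{\rm CCV}/\lambda_n$ and $h_{\rm ISE}/\lambda_n$ have the same pathwise limit $I_*^{1/5}>0$. Their ratio therefore tends to $1$, and (11) gives $\mathrm{RL}(\hat h_{\rm CCV})\to1$. This proves Theorem 3.3. ∎
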